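# Smoothed Complexity of Lipschitz $P_*$-Complementarity Problems and of Nonexpansive Equations in Any Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the complementarity problem for a Lipschitz $P_*(\kappa)$-function on a given box, with the constant term drawn uniformly from a ball of relative radius $\sigma$. For fixed $\kappa$, a randomized algorithm finds the solution to accuracy $\varepsilon$ with probability $1-\delta$. Its number of function evaluations is polynomial in $n,1/\sigma,1/\delta$ and nearly linear in $\ln(1/\varepsilon)$. No scaled Lipschitz condition, differentiability, strict complementarity or nonsingularity is assumed. The result holds for every Lipschitz equation with bounded solutions whose resolvents obey a fixed Lipschitz bound in some norm. For nonexpansive maps in any norm, under the same perturbation and boundedness assumptions, the plain averaged iteration converges linearly at an inverse polynomial rate with probability $1-\delta$. If the $P_*(\kappa)$-function has a Lipschitz Jacobian, then with the same probability quadratic convergence begins after an explicit number of Newton steps, polynomial also in $\kappa$ and in that Lipschitz constant.

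**Keywords:** $P_*$-nonlinear complementarity problem, smoothed analysis, nonexpansive map, polynomial complexity, quadratic convergence.

## 1. INTRODUCTION

The nonlinear complementarity problem (NCP) is a common form for optimality and equilibrium conditions. In the linear case, Kojima et al. [15] showed that interior-point methods remain polynomial when monotonicity is weakened to the $P_*(\kappa)$ property with fixed $\kappa$.

The nonlinear $P_*(\kappa)$ problem was studied by Jansen et al. [13], Peng et al. [19] and Lešaja [16]. Each of their polynomial bounds assumes a scale-invariant smoothness condition, such as a variant of the scaled Lipschitz condition of Potra and Ye [20]. Lešaja's aim was to combine such a bound with quadratic local convergence in the homogeneous model of Andersen and Ye [2]. His analysis also assumes that the homogenized map $\psi$ is a $P_*$-function, that a strictly complementary solution exists, and that a Jacobian submatrix $\nabla\psi_{BB}$ is nonsingular. The iteration $K$ at which the fast phase may start is not known in advance. Moreover, Euler's identity gives $\nabla\psi_{BB}(z)z_B=0$ at a strictly complementary solution $z$, so nonsingularity can only be asked of the original function.

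In this paper we show that all four assumptions can be dropped if the constant term is slightly random. This is the smoothed model of Spielman and Teng [24], with failure probability $\delta$ as in Beier and Vöcking [4]. Suppose that the function is Lipschitz and $P_*(\kappa)$ on the box in which a solution is sought, and that the perturbation has relative radius $\sigma$. Then $k\ge2$ correct binary digits of the solution cost at most
$$\left(\frac{2n(1+\kappa)}{\sigma\delta}\right)^{O(\sqrt{1+\kappa})}k\ln k$$
evaluations (Corollary 4.6). We know of no published bound for general Lipschitz $P_*(\kappa)$-functions with $\kappa>0$ that is polynomial in $n$ and $k$.

The proof uses only one consequence of the $P_*(\kappa)$ property, a uniform Lipschitz bound on resolvents, and it works in any norm (Theorem 4.5). Its main step is a sharp bound on the expected trace of the square root of the inverse Jacobian (Theorem 4.3). For nonexpansive maps whose perturbed fixed points are bounded we obtain more: a polynomial error bound, and hence linear convergence of the unmodified averaged iteration (Theorem 4.8).

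Our second objective is the fast phase. If the $P_*(\kappa)$-function has a Lipschitz Jacobian, we prove that strict complementarity and nonsingularity hold with inverse polynomial margins, with probability $1-\delta$. This gives a threshold $K$ that can be computed beforehand and is polynomial in $\kappa$ as well (Theorem 5.3).

The closest earlier results are the following. Generic nondegeneracy of smooth complementarity problems goes back to Saigal and Simon [23], without quantitative bounds. Polynomial smoothed bounds are known for linear programs [9, 25], matrix games [1], and deterministic discounted and mean-payoff games [17]. All of these problems are polyhedral. Attias et al. [3] treat general smooth fixed-point problems, with bounds exponential in $n$. For $\ell_p$-contractions, specially designed algorithms need only polynomially many queries even in the worst case [7, 12]. Theorem 4.8 concerns instead the ordinary iteration and every norm.

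Our statements are about the perturbed instance and assume exact real arithmetic. The algorithms are not interior-point methods, and the constants are far too large for practical use.

Section 2 formulates the problem and Section 3 gives the algorithm. Global convergence is proved in Section 4 and local convergence in Section 5.

## 2. PROBLEM

We consider
$$\text{(NCP)}\qquad x\ge0,\qquad f(x)+q\ge0,\qquad x^T(f(x)+q)=0,$$
and look for a solution in a box $[0,R]^n$. On this box $f$ is $L$-Lipschitz in the Euclidean norm and is a $P_*(\kappa)$-function, that is,
$$(x-x')^T(f(x)-f(x'))+4\kappa\sum_i\big[(x_i-x_i')(f_i(x)-f_i(x'))\big]^+\ge0 .\tag{2.1}$$
The vector $q$ is uniformly distributed in a Euclidean ball with arbitrary center $q_0$ and radius $\sigma_0LR$, where $0<\sigma_0\le1$. Dividing $x$ by $R$ and $f,q$ by $LR$, we assume $L=R=1$.

Let $\Pi$ be the projection onto $[0,1]^n$. By Brouwer's theorem the box problem
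$$x=\Pi(x-f(x)-q)\tag{2.2}$$
is solvable. Every solution of NCP in the box solves (2.2), and Lemma 4.1 will show that (2.2) almost surely has only one solution. It therefore suffices to solve (2.2).

We do so in a more general setting. Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with closed unit ball $B$. Matrix norms are induced norms, and $|E|$ denotes Lebesgue measure. Consider the equation
$$F(w)=b,\qquad b\ \text{uniformly distributed in}\ Q=b_0+\sigma B,\tag{2.3}$$
under three assumptions.

**Lipschitz condition (LC).** The map $F:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz.

**Resolvent condition (RC).** There is $C\ge1$ such that for all $w,w'$ and all $t>0$,
$$t\|w-w'\|\le C\|F(w)-F(w')+t(w-w')\|.$$

**Bounded solutions (BS).** For every $b\in Q$, equation (2.3) has a solution in $B$.

Conditions (LC) and (BS) imply $\sigma\le1$. Condition (RC) is invariant under scaling. Hence a Lipschitz constant $L$ and a solution bound $R$ only replace $\sigma$ by $\sigma/(LR)$. In the Euclidean norm, (RC) says that the angle between $w-w'$ and $F(w)-F(w')$ is at most $\pi-\arcsin(1/C)$.

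**Lemma 2.1.** *Let $g$ be a 1-Lipschitz $P_*(\kappa)$-function on a box $\Omega$. Let $P(w)=(P_1(w_1),\dots,P_n(w_n))$ take values in $\Omega$, with each $P_i$ nondecreasing and 1-Lipschitz. Then*
$$F_P(w)=\tfrac12\big[g(P(w))+w-P(w)\big]\tag{2.4}$$
*satisfies (LC) and (RC) in the Euclidean norm, with $C=2\sqrt{1+2\kappa}$.*

**Proof:** Let $x,\nu,y$ be the increments of $P(w)$, $w-P(w)$, $g(P(w))$ between two points. The increment of $w$ is $x+\nu$. We have $x_i\nu_i\ge0$ and $\|y\|\le\|x\|$, which gives (LC).

It suffices to check (RC) for $2F_P$. Put $d=y+\nu+t(x+\nu)$. Then
$$x_iy_i\le x_i(d_i-tx_i)\le\min\left\{\frac{d_i^2}{2t}-\frac{tx_i^2}2,\ \frac{d_i^2}{4t}\right\}.$$
Substitution into (2.1) gives $t\|x\|\le\sqrt{1+2\kappa}\,\|d\|$. Since $(1+t)(x+\nu)=d+x-y$,
$$t\|x+\nu\|\le\frac{t+2\sqrt{1+2\kappa}}{1+t}\|d\|\le C\|d\|.\qquad♦$$

**Lemma 2.2.** *Problem (2.2) is equivalent to an equation (2.3) that satisfies (LC), (RC) and (BS), with $C=2\sqrt{1+2\kappa}$ and $\sigma=\sigma_0/(6\sqrt n)$.*

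**Proof:** The relations $z=x-f(x)-q$ and $x=\Pi z$ identify the solutions of (2.2) with those of Robinson's normal equation [21],
$$f(\Pi z)+z-\Pi z=-q.$$
Put $z_0=-f(0)-q_0$. Every solution satisfies $\|z-z_0\|\le2\sqrt n+\sigma_0\le3\sqrt n$. Substitute $z=z_0+3\sqrt n\,w$ and divide by $6\sqrt n$. The left side takes the form (2.4), where
$$\Omega=\frac{[0,1]^n-z_0}{3\sqrt n},\qquad g(v)=\frac{f(z_0+3\sqrt n\,v)}{3\sqrt n},$$
and $P$ is the projection onto $\Omega$. ♦

**Lemma 2.3.** *If $N:\mathbb R^n\to\mathbb R^n$ is nonexpansive in $\|\cdot\|$, then $F=(I-N)/2$ satisfies (LC) and (RC) with $C=1$.*

**Proof:** Both follow from the triangle inequality. For (RC), use $\|(1+t)(w-w')-(N(w)-N(w'))\|\ge t\|w-w'\|$. ♦

From now on (LC), (RC) and (BS) are assumed.

## 3. ALGORITHM

For $t>0$ the map $F+tI$ is bi-Lipschitz. Its range is closed, and it is open by invariance of domain. Hence it has an inverse $T_t:\mathbb R^n\to\mathbb R^n$, which is $(C/t)$-Lipschitz.

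The proximal point method [22] replaces $v$ by $T_t(b+tv)$. There are two difficulties in using it here. We have to evaluate $T_t$ for small $t$, and the step may increase the error by a factor $C$. We handle the first by continuation in $t$, based on the resolvent identity. We handle the second by moving $v$ at random, since the step turns out to contract in most directions.

Given $\delta\in(0,1)$, put
$$\eta=\frac{\delta}{2^{17}Cn^3},\qquad \tau=\frac{\sigma\eta^3}{64C^3n^2},\qquad t_j=8\Big(1-\frac1{4C}\Big)^j,\qquad p=\Big\lceil4C\ln\frac8\tau\Big\rceil.\tag{3.1}$$
Then $t_p\le\tau$ and $3^p\le3(8/\tau)^{5C}$.

**Procedure 3.1.** Let $S_0(u,w)=(u-F(w))/8$. To compute $S_{j+1}(u,w)$, perform the assignment
$$w:=S_j\big(u+(t_j-t_{j+1})w,\ w\big)$$
three times and return $w$.

**Lemma 3.2.** *The procedure $S_j$ uses $3^j$ evaluations of $F$, and*
$$\|S_j(u,w)-T_{t_j}(u)\|\le\tfrac18\|w-T_{t_j}(u)\|.$$

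**Proof:** For $j=0$ this follows from (LC). Assume it for $j$, and put
$$\bar w=T_{t_{j+1}}(u),\qquad e=\|w-\bar w\|,\qquad \tilde w=T_{t_j}(u+(t_j-t_{j+1})w).$$
Since $\bar w=T_{t_j}(u+(t_j-t_{j+1})\bar w)$, we have $\|\tilde w-\bar w\|\le e/4$. After one assignment the distance to $\bar w$ is at most $e/4+\frac18\cdot\frac54e<e/2$. Three assignments give the factor $1/8$. ♦

**Algorithm 3.3**

**I (Initialization).** Given $b$ and $\varepsilon,\delta\in(0,1)$, set $t=t_p$, $w^0=0$ and $k=0$.

**S (Step).** Let $m_k=\lceil8\ln(4(k+1)^2/\delta)\rceil$. For $i=1,\dots,m_k$, draw $\xi^i$ independently and uniformly from $B$ and compute
$$v^i=w^k+8n2^{-k}\xi^i,\qquad u^i=b+tv^i,\qquad y^i=S_p\big(u^i,S_p(u^i,w^k)\big).$$
Let $w^{k+1}$ be a point $y^i$ that lies within $2^{-k}/3$ of more than half of $y^1,\dots,y^{m_k}$. If there is none, report failure.

**T (Termination).** If $2^{-k-1}\le\varepsilon$, return $w^{k+1}$. Otherwise increase $k$ by one and go to (S).

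The selection rule in (S) is the majority device of Nemirovski and Yudin [18].

## 4. GLOBAL CONVERGENCE

We first bound the inverse Jacobian at the random solution. We use Rademacher's theorem and the area formula [10]: a Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere, and for Borel $h\ge0$,
$$\int h\,|\det\nabla\Phi|\,dw=\int\sum_{\Phi(w)=y}h(w)\,dy .$$

**Lemma 4.1.** *There is a Borel set $Q_0\subset Q$ of full measure with the following properties. For $b\in Q_0$, equation (2.3) has a unique solution $w(b)$, and $H(b)=\nabla F(w(b))^{-1}$ exists. For all $t>0$,*
$$\det(I+tH)>0,\qquad\|tH(I+tH)^{-1}\|\le C.\tag{4.1}$$
*For every Borel set $E\subset Q_0$, the map $u_t(b)=b+tw(b)$ satisfies*
$$|u_t(E)|=\int_E\det(I+tH(b))\,db.\tag{4.2}$$
*In particular,*
$$\mathbf E\det(I+tH)\le(1+t/\sigma)^n.\tag{4.3}$$

**Proof:** Let $D$ be a closed ball. Since $F+tI$ is injective,
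$$\int\#\big(F^{-1}(y)\cap D\big)\,dy=\lim_{t\downarrow0}\int_D|\det(\nabla F+tI)|=\lim_{t\downarrow0}|(F+tI)(D)|\le|F(D)|.$$
The last step holds because $(F+tI)(D)$ lies within distance $O(t)$ of the compact set $F(D)$. As $D$ is arbitrary, almost every $y$ has at most one preimage. By the area formula, the points where $\nabla F$ is undefined or singular have an image of measure zero. This gives $Q_0$.

Differentiating (RC) shows that $\nabla F+tI$ is nonsingular and $\|t(\nabla F+tI)^{-1}\|\le C$. Since $(\nabla F+tI)^{-1}=H(I+tH)^{-1}$, we obtain (4.1), with the sign determined by continuity from $t=0$.

Next, $u_t(E)=(F+tI)(F^{-1}(E))$. The area formula, applied first to $F+tI$ and then to $F$, gives (4.2). Finally, (BS) gives $u_t(Q_0)\subset b_0+(\sigma+t)B$, and (4.3) follows. ♦

Inequality (4.3) does not directly bound $H$. Eigenvalues in the left half-plane can make the determinant small, and $H$ can be far from normal. Taking a square root deals with both problems.

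By (4.1), the nonsingular matrix $H$ has no eigenvalue in $(-\infty,0]$. Write its eigenvalues as $\omega_1^2,\dots,\omega_n^2$ with $\operatorname{Re}\omega_j>0$. The list of the $\omega_j$ is closed under conjugation, and we put
$$\operatorname{tr}\sqrt H=\sum_j\operatorname{Re}\omega_j .$$
Matrices with property (4.1) are sectorial in the sense of [11]. The next proof uses the Blaschke product technique for inequalities of Bernstein type for rational functions [5].

**Lemma 4.2.** *A real nonsingular matrix $H$ that satisfies (4.1) for all $t>0$ has*
$$\|H\|\le64C^3\big(\operatorname{tr}\sqrt H\big)^2.$$

**Proof:** The spectral radius is at most the norm, so $t|\omega_j|^2\le C|1+t\omega_j^2|$. At $t=|\omega_j|^{-2}$ this reads
$$|\omega_j|\le2C\operatorname{Re}\omega_j.\tag{4.4}$$
Take a unit vector $v$ and a linear functional $\ell$ of norm one. For complex $s$ define
$$r(s)=\ell\big(s^2H(I+s^2H)^{-1}v\big),\qquad A(s)=\prod_j\frac{1+is\omega_j}{1-is\omega_j}.$$
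On the real line $|r|\le C$ and $|A|=1$. The denominator of $r$ divides $\prod_j(1+is\omega_j)(1-is\omega_j)$. Hence the rational function $rA$ has poles only at the points $-i/\omega_j$, which lie in the lower half-plane. It is bounded on the real line, and so also at infinity. By the maximum principle, $|rA|\le C$ in the upper half-plane.

Let $\rho=(2\sum_j|\omega_j|)^{-1}$. The function $r$ is analytic for $|s|\le\rho$, and there $|A(s)|\ge\frac12e^{-1/2}\ge\frac14$. Since $r$ is even, $|r|\le4C$ on the whole disc. Cauchy's estimate for the coefficient of $s^2$ gives
$$|\ell(Hv)|\le4C\rho^{-2}=16C\Big(\sum_j|\omega_j|\Big)^2.$$
Now apply (4.4). ♦

**Theorem 4.3.** *Under (LC), (RC) and (BS),*
$$\mathbf E\operatorname{tr}\sqrt H\le\frac n{\sqrt\sigma},\qquad \mathbf E\sqrt{\|H\|}\le\frac{8C^{3/2}n}{\sqrt\sigma}.\tag{4.5}$$
*The first inequality is an equality for $F(w)=b_0+\sigma w$.*

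**Proof:** Let $d\lambda=ds/(\pi(1+s^2))$ be the Cauchy distribution. Poisson's formula gives $\int\ln|s-\zeta|\,d\lambda=\ln|i-\zeta|$ when $\operatorname{Im}\zeta<0$. So for $\operatorname{Re}\omega>0$ we have $\int\ln|1-is\omega|\,d\lambda=\ln|1+\omega|$. Replacing $s$ by $-s$ and adding,
$$\int\ln|1+s^2\omega^2|\,d\lambda=2\ln|1+\omega|.$$
Let $a>0$, and use this identity for $\omega=a\omega_j$ and for $\omega=a/\sqrt\sigma$. Jensen's inequality gives
$$\frac{\prod_j|1+a\omega_j|^2}{(1+a/\sqrt\sigma)^{2n}}=\exp\int\ln\frac{\det(I+a^2s^2H)}{(1+a^2s^2/\sigma)^n}\,d\lambda\le\int\frac{\det(I+a^2s^2H)}{(1+a^2s^2/\sigma)^n}\,d\lambda.$$
By (4.3) and Tonelli's theorem, the right side has expectation at most one. Since $\operatorname{Re}\omega_j>0$, the product on the left is at least $1+2a\operatorname{tr}\sqrt H$. Therefore
$$1+2a\,\mathbf E\operatorname{tr}\sqrt H\le(1+a/\sqrt\sigma)^{2n}.$$
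Subtract one, divide by $2a$, and let $a\downarrow0$. This proves the first inequality. The second follows from Lemma 4.2. ♦

Since $\nabla F$ need not be continuous, we still have to pass from the derivative to finite steps. Fix $t\in(0,\tau]$, write $T=T_t$, and put $\theta=1/(128n^2)$. Call a point $u$ *quiet* if for every $r\in(0,32n]$,
$$\big|\{\xi\in B:\ \|T(u+tr\xi)-T(u)\|>\theta r\}\big|\le|B|/8.\tag{4.6}$$
By Fatou's lemma, the points that are not quiet form an open set. Let $Z$ be its intersection with $b_0+(\sigma+5t)B$, and put
$$\mathcal G=\{b\in Q_0:\ t\|H(b)\|\le\eta\}.$$

**Lemma 4.4.** *We have $\mathbf P(b\notin\mathcal G)\le\eta$ and $|Z|\le\delta|Q|/16$. For every Borel set $Y$,*
$$\mathbf P\big(b\in\mathcal G,\ u_t(b)\in Y\big)\le2|Y|/|Q|.\tag{4.7}$$

**Proof:** By (4.5), Markov's inequality and (3.1),
$$\mathbf P(b\notin\mathcal G)\le8C^{3/2}n\sqrt{t/(\sigma\eta)}\le\eta.$$
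On $\mathcal G$ we have $\det(I+tH)\ge(1-\eta)^n\ge1/2$. So (4.2) gives (4.7), and also
$$|u_t(\mathcal G)|\ge(1-\eta)^{n+1}|Q|\ge(1-2n\eta)|Q|.$$

Let $Q^+=b_0+(1+\eta)\sigma B$. Its measure is at most $(1+2n\eta)|Q|\le2|Q|$. Since $37nt\le\eta\sigma$, it contains $u_t(\mathcal G)$ and all points $u+tr\xi$ with $u\in b_0+(\sigma+5t)B$, $0\le r\le32n$ and $\xi\in B$.

Let $\varphi=t\|\nabla T\|$ on $Q^+$ and $\varphi=0$ elsewhere. Then $\varphi\le C$ almost everywhere. On $u_t(\mathcal G)$ we have $\varphi=\|tH(I+tH)^{-1}\|\le2\eta$. Hence
$$\int\varphi\le4\eta|Q|+4Cn\eta|Q|\le8Cn\eta|Q|.$$

Fix $\xi\in B\setminus\{0\}$. For almost every $u\in b_0+(\sigma+5t)B$ and all $r\le32n$,
$$\|T(u+tr\xi)-T(u)\|\le\int_0^r\varphi(u+ts\xi)\,ds.$$
The one-sided Hardy–Littlewood inequality states that, for integrable $h\ge0$ on the line, the set where $\sup_{r>0}r^{-1}\int_s^{s+r}h>\theta$ has measure at most $\theta^{-1}\int h$. Apply it on each line parallel to $\xi$. It shows that the points $u$ for which the left side above exceeds $\theta r$ for some $r\le32n$ have measure at most $\theta^{-1}\int\varphi$.

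Each point of $Z$ belongs to this set for more than one eighth of all $\xi\in B$. By Fubini's theorem,
$$|Z|\le8\theta^{-1}\int\varphi\le2^{13}Cn^3\eta|Q|=\delta|Q|/16.\qquad♦$$

**Theorem 4.5.** *Assume (LC), (RC) and (BS) in any norm. With probability at least $1-\delta$ over $b$ and the random choices of Algorithm 3.3, equation (2.3) has a unique solution $w^*$, the algorithm does not fail, and all its iterates satisfy*
$$\|w^k-w^*\|\le2^{-k}.$$
*Computing $w^k$ takes at most*
$$6\left(\frac{2^{60}C^6n^{11}}{\sigma\delta^3}\right)^{5C}k\,m_k$$
*evaluations of $F$, where $m_k=O(\ln((k+2)/\delta))$.*

**Proof:** Apply Lemma 4.4 with $t=t_p$. Except with probability $\eta+\delta/8$, we have $b\in\mathcal G$ and the point $u^*=b+tw^*$ is quiet. Fix such a $b$, and note that $T(u^*)=w^*$.

By (BS), $\|w^0-w^*\|\le1$. Suppose that $\|w^k-w^*\|\le e=2^{-k}$, and put $r=8ne$. The point $v^i$ is uniform in $w^k+rB$. This ball contains $w^*+(r-e)B$, whose relative volume is $(1-1/(8n))^n\ge7/8$. Since $u^i=u^*+t(v^i-w^*)$, condition (4.6) shows that with probability at least $3/4$,
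$$\|T(u^i)-w^*\|\le\theta r\le e/16.$$
In that case Lemma 3.2 gives
$$\|y^i-w^*\|\le\frac e{16}+\frac1{64}\cdot\frac{17e}{16}<\frac e6.$$

By Hoeffding's inequality, more than half of the $y^i$ satisfy this bound, except with probability $\exp(-m_k/8)\le\delta/(4(k+1)^2)$. Each of them then passes the test in step (S). Every point that passes the test is within $e/3$ of one of them, so $\|w^{k+1}-w^*\|\le e/2$.

The total failure probability is at most $\eta+\delta/8+\pi^2\delta/24<\delta$. Each $y^i$ costs $2\cdot3^p\le6(8/\tau)^{5C}$ evaluations, and $8/\tau=2^{60}C^6n^{11}/(\sigma\delta^3)$. ♦

Besides evaluating $F$ and sampling from $B$, the algorithm uses $O(n)$ arithmetic operations per evaluation and $m_k^2$ distance computations in step $k$. Combining Theorem 4.5 with Lemma 2.2 gives the result for complementarity problems.

**Corollary 4.6.** *Let $f$ be an $L$-Lipschitz $P_*(\kappa)$-function on $[0,R]^n$. Let $q$ be uniform in a Euclidean ball of radius $\sigma_0LR$, with $0<\sigma_0\le1$, and let $k\ge2$. With probability at least $1-\delta$, the unique solution of the box problem is found to within $2^{-k}R$ in at most*
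$$\left(\frac{2n(1+\kappa)}{\sigma_0\delta}\right)^{c\sqrt{1+\kappa}}k\ln k$$
*evaluations of $f$, where $c$ is an absolute constant. If NCP has a solution in the box, it is this solution.*

When $C=1$, the random moves can be omitted. To prove this we need a version of Kneser's lemma on parallel sets [14] for balls of different radii.

**Lemma 4.7.** *Let $Z$ be a Borel set and $a\ge1$. Enlarge every open ball contained in $Z$ by the factor $a$ about its center, and let $Z'$ be the union of the enlarged balls. Then $|Z'|\le a^n|Z|$.*

**Proof:** Countably many of the enlarged balls cover $Z'$, so it suffices to treat finitely many balls, with centers $z_i$ and radii $r_i$. Assign each point $y$ of the enlarged union to the smallest index that minimizes $\|y-z_i\|-ar_i$. Let $V_i$ be the set assigned to $i$. It lies in the $i$-th enlarged ball.

Moving $y$ toward $z_i$ decreases the $i$-th expression at least as fast as any other. Hence $V_i$ is star-shaped about $z_i$. The sets $z_i+(V_i-z_i)/a$ therefore lie in $V_i\cap Z$ and are disjoint. Adding their measures proves the claim. ♦

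**Theorem 4.8.** *Assume (LC), (BS) and (RC) with $C=1$, in any norm, and put $\Gamma=2^{60}n^{12}/(\sigma\delta^3)$. With probability at least $1-\delta$, the solution $w^*$ is unique and*
$$\|w-w^*\|\le\Gamma\|F(w)-b\|\qquad\text{whenever }\|w-w^*\|\le1.\tag{4.8}$$
*If moreover $F=(I-N)/2$ with $N$ nonexpansive, then on the same event the iteration*
$$w^0=0,\qquad w^{k+1}=\tfrac12\big(w^k+N(w^k)\big)+b$$
*at least halves the distance to $w^*$ every $\lceil6\Gamma^2\rceil$ steps.*

**Proof:** Take $t=\tau$ and $\alpha=1/(8n)$. Form $Z'$ from $Z$ with $a=1/(1-4\alpha)$, so that $a^n\le2$. By Lemmas 4.4 and 4.7, except with probability $\eta+3\delta/8$, we have $b\in\mathcal G$ and $u^*=b+tw^*\notin Z\cup Z'$. Fix such a $b$. Then $u^*$ is quiet.

Let $u'$ be a quiet point with $0<\|u'-u^*\|\le4t$, and put $r=8n\|u'-u^*\|/t\le32n$. The balls $u^*+trB$ and $u'+trB$ share at least $7/8$ of their volume. By (4.6), some common point is exceptional for neither center. Hence
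$$t\|T(u')-T(u^*)\|\le2t\theta r=\alpha\|u'-u^*\|.\tag{4.9}$$

We claim that
$$t\|T(u)-T(u^*)\|\le(1-\alpha)\|u-u^*\|\qquad\text{whenever }\|u-u^*\|\le2t.\tag{4.10}$$
Suppose that this fails at $u$, and put $d=\|u-u^*\|$. The map $tT$ is nonexpansive because $C=1$. By (4.9), every quiet $u'$ within distance $d$ of $u$ satisfies
$$\|u'-u\|\ge t\|T(u')-T(u)\|>(1-\alpha)d-2\alpha d.$$
Thus the ball with center $u$ and radius $(1-3\alpha)d$ has no quiet point. It lies in $b_0+(\sigma+5t)B$, hence in $Z$. Its enlargement contains $u^*$, so $u^*\in Z'$. This contradiction proves (4.10).

Now let $\|w-w^*\|\le1$ and $\rho=\|F(w)-b\|$. Note that $\Gamma=1/(\alpha t)$, so (4.8) is immediate if $\rho>t$. Otherwise (4.10) applies to $u=F(w)+tw$ and gives
$$t\|w-w^*\|\le(1-\alpha)\big(t\|w-w^*\|+\rho\big).$$
This implies (4.8).

For the last statement we use the theorem of Cominetti et al. [8]. If $\tilde N$ is a nonexpansive self-map of a convex set of diameter $D$ in a normed space, then after $k$ steps of $w\mapsto(w+\tilde N(w))/2$ one has $\|w-\tilde N(w)\|\le2D/\sqrt{\pi k}$. The map $\tilde N=N+2b$ sends each ball centered at $w^*$ into itself. Hence the distance to $w^*$ never increases, and
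$$\|F(w^{j+k})-b\|\le2\|w^j-w^*\|/\sqrt{\pi k}.$$
Combining this with (4.8) proves the claim. ♦

For example, the Shapley operator of a finite stochastic game is nonexpansive, modulo constants, in the span norm. There the perturbation adds a random amount to the payoffs of each state, and (BS) bounds the span of the value or bias vectors of the perturbed games. Given such a bound, the rate in Theorem 4.8 does not depend on the discount factor.

## 5. LOCAL CONVERGENCE

We return to the complementarity problem. The norm is Euclidean and $C=2\sqrt{1+2\kappa}$. The map $F$ is (2.4), with $P$ the projection onto $\Omega=\prod_i[a_i,c_i]$, as in Lemma 2.2. We add one assumption.

**Lipschitz Jacobian (LJ).** The function $g$ is continuously differentiable on $\Omega$, and $\nabla g$ is $M$-Lipschitz for some $M\ge1$.

If the original $\nabla f$ is $M_0$-Lipschitz on $[0,R]^n$, one may take $M=\max\{1,3\sqrt n\,M_0R/L\}$.

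The next lemma is a quantitative form of strict complementarity and of nonsingularity of the Jacobian submatrix.

**Lemma 5.1.** *Let $\gamma=\delta\sigma\tau/(16(1+4\kappa)n^2)$. With probability at least $1-\delta$,*
$$\|H(b)\|\le1/\tau,\qquad |w_i^*-a_i|>\gamma,\qquad|w_i^*-c_i|>\gamma\qquad(i=1,\dots,n).\tag{5.1}$$

**Proof:** Take $t=\tau\le1/2$. Consider a point $w$ on none of the hyperplanes $w_i=a_i$, $w_i=c_i$. Let $\beta=\{j:a_j<w_j<c_j\}$ and $v=(\nabla F(w)+tI)^{-1}e_i$. We show that
$$v_i\ge t/(1+4\kappa).\tag{5.2}$$
If $i\notin\beta$, then $v=e_i/(\frac12+t)$ and (5.2) is clear.

If $i\in\beta$, let $J=\nabla g(P(w))_{\beta\beta}$. Then $(J+2tI)v_\beta=2e_i$, so $\|v_\beta\|\ge1$. The products $v_j(Jv_\beta)_j$ equal $-2tv_j^2$ for $j\ne i$ and $2v_i-2tv_i^2$ for $j=i$. Differentiating (2.1) for $g$ in the direction $v_\beta$ gives
$$0\le2v_i-2t\|v_\beta\|^2+8\kappa v_i^+,$$
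which proves (5.2).

Thus the $i$-th component of $T=T_t$ has partial derivative at least $t/(1+4\kappa)$ in the direction $e_i$, almost everywhere. On almost every line parallel to $e_i$, this component is within $\gamma$ of $a_i$ or $c_i$ on a set of length at most $4\gamma(1+4\kappa)/t$.

The ball $Q^+$ from the proof of Lemma 4.4 contains a double cone of height $2\sigma$ over its central section. Its projection along $e_i$ therefore has $(n-1)$-dimensional measure at most $n|Q^+|/(2\sigma)\le n|Q|/\sigma$. Sum over $i$ and apply (4.7). The probability that $b\in\mathcal G$ and some margin in (5.1) fails is at most
$$8\gamma(1+4\kappa)n^2/(t\sigma)=\delta/2.$$
Finally, $\|H\|\le1/\tau$ on $\mathcal G$, and $\mathbf P(b\notin\mathcal G)\le\eta\le\delta/2$. ♦

Put
$$\rho=\min\Big\{\frac\gamma2,\frac\tau M\Big\},\qquad\mu=\frac{\tau\rho}8,\qquad h=\frac{\mu^2}{C^2(M+1/\mu)},\qquad K=\Big\lceil\frac2h\ln\frac{2C}{\mu\rho}\Big\rceil.\tag{5.3}$$
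Following Chen and Mangasarian [6], we smooth the projection by averaging, and define
$$\tilde P_i(s)=\frac1{2\mu}\int_{-\mu}^{\mu}P_i(s+s')\,ds',\qquad G(w)=F_{\tilde P}(w)+\mu w-b .$$
By Lemma 2.1,
$$\|w-w'\|\le\frac C\mu\|G(w)-G(w')\|,\qquad\|\nabla G(w)^{-1}\|\le\frac C\mu.\tag{5.4}$$
Each $\tilde P_i'$ is $1/(2\mu)$-Lipschitz, so $\nabla G$ is $(M+1/\mu)$-Lipschitz.

**Algorithm 5.2**

**I (Initialization).** Given $b$ and $\varepsilon,\delta\in(0,1)$, compute (5.3). Set $w^0=0$ and $k=0$.

**S (Step).** If $k<K$, set
$$w^{k+1}=w^k-h\nabla G(w^k)^{-1}G(w^k).$$
Otherwise set
$$w^{k+1}=w^k-\nabla F(w^k)^{-1}(F(w^k)-b),$$
and report failure if this is undefined.

**T (Termination).** Increase $k$ by one. If $k\ge K$ and $2^{-2^{k-K}}\le\varepsilon$, return $w^k$. Otherwise go to (S).

**Theorem 5.3.** *Consider the randomly perturbed box problem of Section 2, and assume (LJ). The threshold $K$ in (5.3) is bounded by a polynomial of fixed degree in $n,\kappa,M,1/\sigma_0,1/\delta$. With probability at least $1-\delta$ over $q$, Algorithm 5.2 does not fail and, for all $k\ge K$,*
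$$\|w^{k+1}-w^*\|\le\frac{\|w^k-w^*\|^2}{2\rho},\qquad\|w^k-w^*\|\le2^{-2^{k-K}}.$$

**Proof:** The bound on $K$ follows from (3.1) and (5.3). Assume (5.1). Since $\rho+\mu\le\gamma$, on the ball $U=w^*+\rho B$ the projection $P$ is affine and equal to $\tilde P$. There $\nabla F$ is $(M/2)$-Lipschitz, and $G(w)=F(w)-b+\mu w$.

We first locate the zero of $G$. For $\|w-w^*\|\le\rho/2$ we have $\|w\|\le2$ and
$$\|w-HG(w)-w^*\|\le\frac1\tau\Big(\frac M4\cdot\frac{\rho^2}4+2\mu\Big)\le\frac\rho{16}+\frac\rho4<\frac\rho2 .$$
By Brouwer's theorem, $G$ has a zero $\hat w$ within $\rho/2$ of $w^*$.

Next, $\|G(0)\|=\|F_{\tilde P}(0)-F_{\tilde P}(w^*)\|\le1$. For $k<K$, as long as $\|G(w^k)\|\le1$, Taylor's formula and (5.4) give
$$\|G(w^{k+1})\|\le(1-h)\|G(w^k)\|+\frac{M+1/\mu}2\cdot\frac{h^2C^2}{\mu^2}\|G(w^k)\|^2\le\Big(1-\frac h2\Big)\|G(w^k)\|.$$
Hence $\|G(w^K)\|\le\mu\rho/(2C)$. By (5.4), $\|w^K-\hat w\|\le\rho/2$, so $w^K\in U$.

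For $w\in U$ we have
$$\|H\|\,\|\nabla F(w)-\nabla F(w^*)\|\le\frac{M\rho}{2\tau}\le\frac12,$$
and therefore $\|\nabla F(w)^{-1}\|\le2/\tau$. A Newton step from $w^k\in U$ thus satisfies
$$\|w^{k+1}-w^*\|\le\frac2\tau\cdot\frac M4\|w^k-w^*\|^2\le\frac{\|w^k-w^*\|^2}{2\rho}.$$
The iterates stay in $U$, and induction gives $\|w^k-w^*\|\le2\rho\,2^{-2^{k-K}}\le2^{-2^{k-K}}$. ♦

On the event (5.1), the points $w^K$ and $w^*$ lie on the same side of every hyperplane $w_i=a_i$ and $w_i=c_i$. Iteration $K$ therefore identifies the active constraints. It also decides solvability in the box: NCP has a solution in $[0,R]^n$ exactly when $w_i^K<c_i$ for all $i$.

## REFERENCES

[1] Anagnostides, I., and Sandholm, T., "Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis", *NeurIPS*, 2024.

[2] Andersen, E.D., and Ye, Y., "On a homogeneous algorithm for the monotone complementarity problem", *Mathematical Programming*, 84 (1999) 375–399.

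[3] Attias, I., Dagan, Y., Daskalakis, C., Yao, R., and Zampetakis, M., "Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method", arXiv:2501.10884.

[4] Beier, R., and Vöcking, B., "Typical properties of winners and losers in discrete optimization", *SIAM Journal on Computing*, 35 (2006) 855–881.

[5] Borwein, P., and Erdélyi, T., *Polynomials and Polynomial Inequalities*, Springer, 1995.

[6] Chen, C., and Mangasarian, O.L., "A class of smoothing functions for nonlinear and mixed complementarity problems", *Computational Optimization and Applications*, 5 (1996) 97–138.

[7] Chen, X., Li, Y., and Yannakakis, M., "Computing a fixed point of contraction maps in polynomial queries", *STOC*, 2024.

[8] Cominetti, R., Soto, J.A., and Vaisman, J., "On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis", *Israel Journal of Mathematics*, 199 (2014) 757–772.

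[9] Dunagan, J., Spielman, D.A., and Teng, S.-H., "Smoothed analysis of condition numbers and complexity implications for linear programming", *Mathematical Programming*, 126 (2011) 315–350.

[10] Evans, L.C., and Gariepy, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[11] Haase, M., *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.

[12] Haslebacher, S., Lill, J., Schnider, P., and Weber, S., "Query-efficient fixpoints of $\ell_p$-contractions", *FOCS*, 2025.

[13] Jansen, B., Roos, C., Terlaky, T., and Yoshise, A., "Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems", *Mathematical Programming*, 78 (1997) 315–345.

[14] Kneser, M., "Über den Rand von Parallelkörpern", *Mathematische Nachrichten*, 5 (1951) 241–251.

[15] Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

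[16] Lešaja, G., "Long-step homogeneous interior-point algorithm for the $P_*$-nonlinear complementarity problems", *Yugoslav Journal of Operations Research*, 12 (2002) 17–48.

[17] Loff, B., and Skomra, M., "Smoothed analysis of deterministic discounted and mean-payoff games", *ICALP*, 2024.

[18] Nemirovski, A.S., and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] Peng, J., Roos, C., Terlaky, T., and Yoshise, A., "Self-regular proximities and new search directions for nonlinear $P_*(\kappa)$ complementarity problems", preprint, 2001.

[20] Potra, F.A., and Ye, Y., "Interior-point methods for nonlinear complementarity problems", *Journal of Optimization Theory and Applications*, 88 (1996) 617–642.

[21] Robinson, S.M., "Normal maps induced by linear transformations", *Mathematics of Operations Research*, 17 (1992) 691–714.

[22] Rockafellar, R.T., "Monotone operators and the proximal point algorithm", *SIAM Journal on Control and Optimization*, 14 (1976) 877–898.

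[23] Saigal, R., and Simon, C., "Generic properties of the complementarity problem", *Mathematical Programming*, 4 (1973) 324–335.

[24] Spielman, D.A., and Teng, S.-H., "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time", *Journal of the ACM*, 51 (2004) 385–463.

[25] Spielman, D.A., and Teng, S.-H., "Smoothed analysis of termination of linear programming algorithms", *Mathematical Programming*, 97 (2003) 375–404.
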